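# Exactness and Error Bounds from Consecutive Relaxations of Convex Envelopes and Convex Hulls

Claude

*Autonomous unpublished manuscript*

We study the Laraki–Lasserre semidefinite approximations $f_r$ of the convex envelope of a rational function $p/q$, and $\mathbf K_r$ of the convex hull $\mathbf K$ of a compact basic semi-algebraic set. Assume that a ball constraint is certified at order one, and a positive lower bound for $q$ at order $r$. We prove that $f_{r+1}=f_r$ on $\mathbb R^n$, or $\mathbf K_{r+1}=\mathbf K_r$, only if the relaxation of order $r$ is exact. Likewise, for almost every linear perturbation of the objective, the moment bounds increase strictly until they are exact. For Schmüdgen-type relaxations of constraints with a linear error bound, we obtain $d_H(\mathbf K_r,\mathbf K)\le C\,d_H(\mathbf K_r,\mathbf K_{r+1})^{1/3}$, with $C$ independent of $r$ and of the number of constraints. Among such estimates the exponent $1/3$ is optimal.

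## 1. Introduction

Deciding when to stop a hierarchy of semidefinite relaxations is a delicate matter. For a rational function $f=p/q$ on a compact basic semi-algebraic set $\mathbf D$, Laraki and Lasserre [13] used the moment method of [14] to construct convex functions $f_r$ that increase to the convex envelope $\widehat f$. In their Examples 3.5 and 3.6, they observe that $f_{r+1}-f_r$ is very small and infer that $f_r$ is close to $\widehat f$. We ask whether this kind of inference is valid.

There is good reason for doubt. For odd $n$, the minimum of $(z_1+\dots+z_n)^2$ on $\{-1,1\}^n$ is $1$, yet the moment bound equals $0$ at every order $r\le (n-1)/2$; see Grigoriev [7] and Laurent [16]. The established stopping rules therefore use ranks of moment matrices, as in Curto and Fialkow [5] and Nie [18]. Much is also known a priori: convergence is finite for generic data [19], and optimal worst-case rates were recently announced in [2]. These results do not say what is certified by a lack of progress.

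The same question arises for the outer approximations $\mathbf K_r$ of $\mathbf K=\mathrm{co}(\mathbf D)$ in [13]. Sufficient conditions for eventual exactness are given by Helton and Nie [8] and Kriel and Schweighofer [11], and obstructions by Gouveia and Netzer [6]. For $0/1$ sets the answer is known, because a fractional point of one relaxation splits into points of the previous one; see Lovász and Schrijver [17] and Laurent [15]. The closest continuous result that we know is due to Kojima and Tunçel [10], who iterate an operator on convex sets and prove convergence to the convex hull. The moment hierarchy is not defined by such an iteration.

**Contribution.** We treat both the Putinar and the Schmüdgen versions of the hierarchy, under Assumption 2.1 below (a ball constraint and a certified lower bound for $q$). No constant $C$ depends on $r$ or on the number of constraints. For functions, we prove:

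(a) If $f_{r+1}=f_r$ on $\mathbb R^n$, then $f_r=\widehat f$.

(b) For all $\lambda$ outside a semi-algebraic set of dimension less than $n$, equality of the bounds of orders $r$ and $r+1$ for $\min_{\mathbf D}(f-\langle\lambda,z\rangle)$ implies that both are exact. No constraint qualification is needed. Theorem 3.6 gives a quantitative form for random $\lambda$.

(c) In the Schmüdgen version, if $\mathbf D$ is convex and $\operatorname{dom}f_r=\mathbf D$, then
$$\sup_{\mathbf K}(\widehat f-f_r)\le C\,\sup_{\mathbf K}(f_{r+1}-f_r)^{1/3},$$
even if $\widehat f$ is discontinuous. In the Putinar version, orders $r$ and $r+2$ give the exponent $1/6$, provided that $\operatorname{dom}f_r=\mathbf K$, $\widehat f$ is Lipschitz, and the constraints have a linear error bound. Under these three hypotheses, orders $r$ and $r+1$ do not suffice.

For sets, we prove:

(d) Every extreme point of $\mathbf K_r$ outside $\mathbf D$ is cut off by $\mathbf K_{r+1}$. Hence the sets $\mathbf K_r$ decrease strictly until they equal $\mathbf K$.

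(e) Under a linear error bound, $d_H(\mathbf K_r,\mathbf K)\le C\,d_H(\mathbf K_r,\mathbf K_{r+1})^{1/3}$ in the Schmüdgen version. No larger exponent is possible with such a constant.

Statements (a), (b) and (d) come from a truncated form of the classical argument that pure states are multiplicative; see [4]. The new point is that one additional order allows reweighting by $1\pm tw$, with $w$ affine and $t$ small, although these weights are not sums of squares. The estimates combine reweighting by squares, familiar from rounding algorithms [1], with touching paraboloids in the manner of Słodkowski [20].

## 2. Notation and preliminary results

Let $\mathbb R[z]_k$ be the space of polynomials of degree at most $k$ in $z=(z_1,\dots,z_n)$. We write $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance. The set
$$\mathbf D=\{z\in\mathbb R^n:\ g_j(z)\ge0,\ j=1,\dots,m\}$$
is nonempty and compact, $\mathbf K=\mathrm{co}(\mathbf D)$, and $f=p/q$ with $q>0$ on $\mathbf D$. By [13, §2.1], the convex envelope of $f$, extended by $+\infty$ outside $\mathbf D$, is
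$$\widehat f(x)=\sup_\lambda\{\rho(\lambda)+\langle\lambda,x\rangle\},\qquad \rho(\lambda):=\min_{z\in\mathbf D}\{f(z)-\langle\lambda,z\rangle\}.\tag{1}$$

### 2.1. The SDP-relaxations

In the *Putinar version*, let $G=\{1,g_1,\dots,g_m\}$. In the *Schmüdgen version*, let $G$ consist of all products $\prod_{j\in J}g_j$ with $J\subset\{1,\dots,m\}$. Statements apply to both versions unless one is specified.

Let $T_k$ be the cone of finite sums of polynomials $gh^2$ with $g\in G$ and $\deg(gh^2)\le2k$. Let $\mathcal M_k$ be the cone of linear functionals on $\mathbb R[z]_{2k}$ that are nonnegative on $T_k$. Since $h^2T_k\subset T_{k+l}$ when $\deg h\le l$,
$$L\in\mathcal M_{k+l},\quad \deg h\le l\quad\Longrightarrow\quad L(h^2\,\cdot)\in\mathcal M_k.\tag{2}$$
In the Schmüdgen version one also has $T_1T_k\subset T_{k+1}$.

The relaxations of [13], and the associated lower bounds, are
$$\begin{aligned}
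f_k(x)&=\inf\{L(p):\ L\in\mathcal M_k,\ L(q)=1,\ L(qz)=x\},\\
\mathbf K_k&=\{L(z):\ L\in\mathcal M_k,\ L(1)=1\},\\
\rho_k(\lambda)&=\inf\{L(p-\langle\lambda,z\rangle q):\ L\in\mathcal M_k,\ L(q)=1\}.
\end{aligned}$$
Thus $f_k\le f_{k+1}\le\widehat f$ and $\rho_k(\lambda)=\inf_x\{f_k(x)-\langle\lambda,x\rangle\}$. Throughout, $r$ is an integer with
$$2r\ge s:=\max\{\deg p,\ 1+\deg q,\ \deg g_1,\dots,\deg g_m\}.$$

**Assumption 2.1.** (i) $q-1\in T_r$. (ii) $R^2-|z|^2\in T_1$ for some $R>0$.

Part (ii) holds once a redundant ball constraint is added, as suggested in [13]. It also holds for the box defined by $1-z_i^2\ge0$. Part (i) is automatic if $q=1$. In general, multiplying $p$ and $q$ by a positive constant does not change $f_k$, so we may suppose that $q>1$ on $\mathbf D$. Then (ii) and Putinar's Positivstellensatz give (i) for all large $r$.

Put $\|h\|=\sum_\alpha|h_\alpha|R^{|\alpha|}$.

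**Lemma 2.2.** *Under Assumption 2.1(ii), $|L(h)|\le\|h\|\,L(1)$ for all $L\in\mathcal M_k$ and $h\in\mathbb R[z]_{2k}$.*

**Proof.** We have $z^{2\alpha}(R^2-|z|^2)\in T_k$ for $|\alpha|<k$. By induction, $L(z^{2\alpha})\le R^{2|\alpha|}L(1)$ for $|\alpha|\le k$. The Cauchy–Schwarz inequality bounds the remaining moments. □

Under Assumption 2.1, let $k\ge r$. The set $\{L\in\mathcal M_k:L(q)=1\}$ is then compact, and on it
$$\|q\|^{-1}\le L(1)\le1.\tag{3}$$
So the infima above are attained whenever feasible. The functions $\rho_k$ and $\rho$ are concave and $A$-Lipschitz, where $A:=\max\{1,\sqrt n\,R\|q\|\}$.

### 2.2. On affine weights

The next lemma does not use Assumption 2.1.

**Lemma 2.3.** *Let $L\in\mathcal M_{r+1}$ and $w\in\mathbb R[z]_1$. Then $L((1+tw)\,\cdot)\in\mathcal M_r$ for all real $t$ with $|t|$ small enough.*

**Proof.** Fix a nonzero $g\in G$ of degree at most $2r$, and put $l=r-\lceil\deg g/2\rceil$. On $\mathbb R[z]_l$ consider the symmetric bilinear forms
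$$P(h,h')=L(ghh'),\qquad P'(h,h')=L(wghh').$$
The form $P$ is positive semidefinite even on $\mathbb R[z]_{l+1}$. So $P(h,h)=0$ implies $P'(h,h')=P(h,wh')=0$ for every $h'\in\mathbb R[z]_l$. Both forms therefore descend to the quotient of $\mathbb R[z]_l$ by $\ker P$, where $P$ is positive definite. Hence $P+tP'\succeq0$ for small $|t|$. As $G$ is finite, the lemma follows. □

### 2.3. On touching paraboloids

Let $\varphi:\mathbb R^n\to\mathbb R$ be concave and $A$-Lipschitz, and let $H>0$. Call $\lambda$ an *$H$-regular* point of $\varphi$ if, for some $a\in\mathbb R^n$,
$$\varphi(\lambda+v)\ge\varphi(\lambda)-\langle a,v\rangle-\tfrac H2|v|^2,\qquad\forall v\in\mathbb R^n.\tag{4}$$
Then $-a$ is the only supergradient of $\varphi$ at $\lambda$. In particular $|a|\le A$, and the $H$-regular points form a closed set. The following fact is of a standard type [20].

**Lemma 2.4.** *Every closed ball of radius $A/H$ contains an $H$-regular point. In every ball of radius $\varepsilon$, the points that are not $H$-regular have relative volume at most $nA/(H\varepsilon)$.*

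**Proof.** Given $c\in\mathbb R^n$, a minimizer $\lambda$ of $\varphi+\frac H2|\cdot-c|^2$ satisfies (4) with $a=H(\lambda-c)$. So $|\lambda-c|\le A/H$, which proves the first claim.

Let $\lambda,\lambda'$ be $H$-regular, with vectors $a,a'$. Combine (4) with
$$\varphi(\lambda+v)\le\varphi(\lambda')-\langle a',\lambda+v-\lambda'\rangle$$
at $v=(a'-a)/H$, and add the inequality obtained by exchanging the two points. This gives $\langle a-a',\lambda-\lambda'\rangle\ge|a-a'|^2/H$. Hence the map $\lambda\mapsto\lambda-a/H$ is $1$-Lipschitz on the regular points, and does not increase volume.

If $\varepsilon>A/H$, the image of the regular points in a ball of radius $\varepsilon$ contains the concentric ball of radius $\varepsilon-A/H$. Their relative volume is thus at least $(1-A/(H\varepsilon))^n\ge1-nA/(H\varepsilon)$. Otherwise there is nothing to prove. □

## 3. Consecutive SDP-relaxations of $\widehat f$

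### 3.1. Equality of two relaxations

Let $\Phi$ be a finite vector of polynomials of degree at most $2r$ whose first entries are $qz_1,\dots,qz_n$. For $k\ge r$, define the convex set
$$\mathbf C_k=\{L(\Phi):\ L\in\mathcal M_k,\ L(q)=1\}.$$

**Theorem 3.1.** *Let Assumption 2.1(i) hold. Let $L\in\mathcal M_{r+1}$ satisfy $L(q)=1$, and suppose that $L(\Phi)$ is an extreme point of $\mathbf C_r$. Then $x:=L(qz)$ belongs to $\mathbf D$, and*
$$L(h)=h(x)/q(x),\qquad\forall h\in\mathbb R[z]_{2r+1}.$$

**Proof.** Put $w_i=z_i-x_i$, so that $L(qw_i)=0$. By Lemma 2.3, for small $t>0$ the two functionals $L((1\pm tw_i)\,\cdot)$ belong to $\mathcal M_r$. Both take the value $1$ at $q$, so $L(\Phi)\pm tL(w_i\Phi)\in\mathbf C_r$. Extremality gives $L(w_i\Phi)=0$, and in particular $L(qw_i^2)=0$. Since $(q-1)w_i^2\in T_{r+1}$, we obtain $L(w_i^2)=0$.

Next, $L(u^2)=0$ for every monomial $u$ in $w_1,\dots,w_n$ with $1\le\deg u\le r$. Indeed, if $L(u^2)=0$ and $\deg u<r$, then $L(u\cdot uw_i^2)=0$ by Cauchy–Schwarz, since $\deg(uw_i^2)\le r+1$.

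A nonconstant monomial in the $w_i$ of degree at most $2r+1$ is the product of such a $u$ and a monomial of degree at most $r+1$. So $L$ annihilates it, again by Cauchy–Schwarz. Therefore $L(h)=L(1)h(x)$ on $\mathbb R[z]_{2r+1}$. Finally, $L(1)q(x)=1$ shows that $L(1)>0$, and $L(g_j)\ge0$ gives $x\in\mathbf D$. □

**Theorem 3.2.** *Let Assumption 2.1 hold.*

(a) *If $f_{r+1}=f_r$ on $\mathbb R^n$, then $f_r=\widehat f$.*

(b) *Suppose that $\rho_r$ is differentiable at $\lambda$, which is the case outside a semi-algebraic set of dimension less than $n$. Then*
$$\rho_{r+1}(\lambda)=\rho_r(\lambda)\quad\Longleftrightarrow\quad\rho_r(\lambda)=\rho(\lambda).$$
*When these equalities hold, every optimal $L$ of order $r+1$ yields a global minimizer $L(qz)$ of $f-\langle\lambda,z\rangle$ on $\mathbf D$.*

(c) *For almost every $\lambda$, one has $\rho_k(\lambda)<\rho_{k+1}(\lambda)$ for all $k\ge r$ such that $\rho_k(\lambda)<\rho(\lambda)$.*

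**Proof.** Take $\Phi=(qz,p)$. The sets $\mathbf C_k\subset\mathbb R^{n+1}$ are compact, and $f_k(x)=\min\{t:(x,t)\in\mathbf C_k\}$.

(a) Let $f_r(x)<\infty$. Write $(x,f_r(x))=\sum_i\pi_i(x^i,t_i)$ as a convex combination of extreme points of $\mathbf C_r$, with all $\pi_i>0$. Minimality of $f_r(x)$ forces $t_i=f_r(x^i)$. Hence $t_i=f_{r+1}(x^i)$, and $(x^i,t_i)\in\mathbf C_{r+1}$. By Theorem 3.1, $x^i\in\mathbf D$ and $t_i=f(x^i)$. Thus $f_r(x)=\sum_i\pi_if(x^i)\ge\widehat f(x)$.

(b) The function $\rho_r$ is finite, concave and semi-algebraic. Its points of nondifferentiability therefore form a semi-algebraic null set.

If $(x,t)$ minimizes $t-\langle\lambda,x\rangle$ on $\mathbf C_r$, then $-x$ is a supergradient of $\rho_r$ at $\lambda$. By differentiability this minimizer is unique, hence extreme. If $\rho_{r+1}(\lambda)=\rho_r(\lambda)$, it equals $L(\Phi)$ for every optimal $L$ of order $r+1$. Theorem 3.1 then gives $x\in\mathbf D$ and $\rho_r(\lambda)=f(x)-\langle\lambda,x\rangle\ge\rho(\lambda)$. The converse follows from $\rho_r\le\rho_{r+1}\le\rho$.

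(c) Apply (b) at each order $k\ge r$. □

The same argument gives a one-step test for degree bounds.

**Corollary 3.3.** *Let Assumption 2.1(ii) hold, and let $1\le l\le2r$. If $T_{r+1}\cap\mathbb R[z]_l=T_r\cap\mathbb R[z]_l$, then $T_r$ contains every polynomial of degree at most $l$ that is strictly positive on $\mathbf D$.*

**Proof.** Take $q=1$, and let $\Phi$ list the nonconstant monomials of degree at most $l$. The set $\{L\in\mathcal M_k:L(1)=1\}$ is a compact base of $\mathcal M_k$. A polynomial on which this base is strictly positive is interior to the closure of $T_k$, and so belongs to $T_k$. Hence the minimum of $L(h)$ over the base is $\sup\{c:h-c\in T_k\}$.

The hypothesis now shows that $\mathbf C_r$ and $\mathbf C_{r+1}$ have the same support function, so they coincide. By Theorem 3.1, $\mathbf C_r=\mathrm{co}\,\Phi(\mathbf D)$. If $h\in\mathbb R[z]_l$ is strictly positive on $\mathbf D$, the base of $\mathcal M_r$ is therefore strictly positive on $h$, and $h\in T_r$. □

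**Remark 3.4.** If the quadratic module is only Archimedean, then $R^2-|z|^2\in T_l$ for some $l\ge1$. With this in place of Assumption 2.1(ii), Theorem 3.2(a) holds under the hypothesis $f_{r+l}=f_r$. Indeed, the proof of Lemma 2.2 bounds the moments of degree at most $2r+2$ at order $r+l$. So the closure of $\mathbf C_{r+l}$ is a compact subset of $\mathbf C_{r+1}$. It contains the graph of $f_r$, and its extreme points on that graph are extreme in $\mathbf C_r$. The proof of (a) applies to this closure.

### 3.2. Error bounds

Assumption 2.1 is in force in this subsection. By the Łojasiewicz inequality [3, Cor. 2.6.7], there are $\kappa>0$ and $\gamma\in(0,1]$ such that
$$\operatorname{dist}(z,\mathbf D)\le\kappa\,\max\{0,-g_1(z),\dots,-g_m(z)\}^{\gamma},\qquad|z|\le R.\tag{5}$$
We speak of a *linear error bound* when $\gamma=1$. This holds, for example, if the gradients of the active constraints are linearly independent at every point of $\mathbf D$.

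We compare the orders $r$ and $r+k$ in three cases.

| Case | Setting | $k$ | $\theta$ |
|---|---|---|---|
| (S) | Schmüdgen version | $1$ | $1$ |
| (P) | either version | any $k\ge2$ | $1-1/k$ |
| (A) | either version, $q=1$, $\deg p\le1$ | $1$ | $1/2$ |

Define the true error, the observed progress, and an exponent by
$$E(\lambda)=\rho(\lambda)-\rho_r(\lambda),\qquad\Delta(\lambda)=\rho_{r+k}(\lambda)-\rho_r(\lambda),\qquad\beta=\frac{\theta\gamma}{2+\gamma}.$$
Fix $\Lambda\ge0$. The letter $C$ denotes constants that depend only on $n,R,s,\kappa,\gamma,\Lambda$ and an upper bound for $\|p\|$, $\|q\|$ and the $\|g_j\|$. They do not depend on $r$, $k$ or $m$. Note that $0\le\Delta\le E\le C$ on $\{|\lambda|\le\Lambda+1\}$.

**Lemma 3.5.** *Let $\lambda$ be an $H$-regular point of $\rho_r$ with $|\lambda|\le\Lambda+1$, and let $L$ be optimal for $\rho_{r+k}(\lambda)$. Put $\bar x=L(z)/L(1)$ and $\eta=(H\Delta(\lambda)^\theta)^{1/2}$. Then $|\bar x|\le R$ and*
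$$|L(h)-L(1)h(\bar x)|\le C\|h\|\,\eta,\qquad\forall h\in\mathbb R[z]_s.\tag{6}$$
*In case* (S), *no bound on $|\lambda|$ is needed, and $C$ is independent of $\Lambda,\kappa,\gamma$.*

**Proof.** Put
$$F=p-(\rho_r(\lambda)+\langle\lambda,z\rangle)q,\qquad d=L(F)=\Delta(\lambda),\qquad\tau=L(|z|^2F),$$
and let $a$ be as in (4). If $L'\in\mathcal M_r$ and $L'(q)=1$, then for every $v$,
$$L'(F)-\langle v,L'(qz)\rangle\ge\rho_r(\lambda+v)-\rho_r(\lambda)\ge-\langle a,v\rangle-\tfrac H2|v|^2.$$
Optimize over $v$, and note that $L'(q)=0$ forces $L'=0$. By homogeneity,
$$L'(F)\ge0,\qquad|L'(q(z-a))|^2\le2H\,L'(q)\,L'(F),\qquad\forall L'\in\mathcal M_r.\tag{7}$$
By (2), the quadratic form $Q(h)=L(h^2F)$ is therefore positive semidefinite on $\mathbb R[z]_k$.

We first show that
$$d+\tau\le Cd^\theta.\tag{8}$$

In case (S), $L((R^2-|z|^2)\,\cdot)\in\mathcal M_r$. So (7) gives $\tau\le R^2d$.

In case (P), fix $i$ and let $\mu_j=Q(z_i^j)$ for $0\le j\le k$. Cauchy–Schwarz for $Q$ gives $\mu_j^2\le\mu_{j-1}\mu_{j+1}$ for $0<j<k$. Together with Lemma 2.2, this yields
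$$\mu_1\le\mu_0^{1-1/k}\mu_k^{1/k}\le d^{1-1/k}R^2\|F\|^{1/k}.$$
Summing over $i$ bounds $\tau$.

In case (A), $F$ is affine. Cauchy–Schwarz for $Q$, and Lemma 2.2 for $L(F^2\,\cdot)$, give
$$L(F^2)^2\le d\,L(F^3)\le d\,\|F\|\,L(F^2).$$
Hence $\tau^2\le L(F^2)L(|z|^4)\le Cd$.

In the last two cases $d$ and $\|F\|$ are bounded by $C$, so (8) holds in all three.

Now put $w_i=z_i-a_i$ and $L_\pm=L((1\pm w_i)^2\,\cdot)\in\mathcal M_r$. Since $|a|\le A$, we have $L_\pm(q)\le C$ and
$$L_\pm(F)=Q(1\pm w_i)\le2(1+A)^2d+2\tau.$$
Using $(q-1)w_i^2\in T_{r+1}$, then (7) and (8), we get
$$4L(w_i^2)\le4L(qw_i^2)=L_+(qw_i)-L_-(qw_i)\le C\eta.$$
As $\bar x$ is the mean of $L/L(1)$, it follows that
$$L(|z-\bar x|^2)\le L(|z-a|^2)\le C\eta,\qquad|\bar x|^2\le L(|z|^2)/L(1)\le R^2.$$

Finally, with $u_i=z_i-\bar x_i$, Taylor's formula reads
$$h=h(\bar x)+\langle\nabla h(\bar x),z-\bar x\rangle+\sum_{i,j}h_{ij}u_iu_j,$$
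where $\deg h_{ij}\le s-2$ and $\|h_{ij}\|\le C\|h\|$. The linear term is annihilated by $L$. Apply Lemma 2.2 to the functionals $L((u_i\pm u_j)^2\,\cdot)$ and subtract. This gives $|L(h_{ij}u_iu_j)|\le\|h_{ij}\|\,L(|z-\bar x|^2)$, and (6) follows. In case (S), no bound on $\lambda$ or $\|F\|$ was used. □

**Theorem 3.6.** *Let Assumption 2.1 and* (5) *hold, and let $|\lambda_0|\le\Lambda$. In each of the cases* (S), (P), (A):

(a) *Let $\varepsilon,\delta\in(0,1]$, and draw $\lambda$ uniformly from the ball of center $\lambda_0$ and radius $\varepsilon$. With probability at least $1-\delta$,*
$$E(\lambda)\le C\left(\frac{\Delta(\lambda)^\theta}{\delta\varepsilon}\right)^{\gamma/2}.$$

(b) *One has $E(\lambda_0)\le C\max_{|\lambda-\lambda_0|\le1}\Delta(\lambda)^{\beta}$.*

**Proof.** Let $H\ge1$, and let $\lambda,L,\bar x,\eta,F$ be as in Lemma 3.5 and its proof. We claim that
$$E(\lambda)\le C\eta^\gamma.\tag{9}$$
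As $E(\lambda)\le C$, we may assume $\eta\le1$. Also $L(F)=\Delta(\lambda)\le C\eta$, because $H\ge1$ and $\Delta(\lambda)\le C$. By (3) and (6), $g_j(\bar x)\ge-C\eta$ for every $j$, and $F(\bar x)\le C\eta$. By (5), some $x\in\mathbf D$ satisfies $|x-\bar x|\le C\eta^\gamma$, so that $F(x)\le C\eta^\gamma$. Since $E(\lambda)\le F(x)/q(x)$ and $q(x)\ge1$, this proves (9).

(a) Use (9) and Lemma 2.4 with $H=nA/(\delta\varepsilon)$.

(b) Let $d_*=\max_{|\lambda-\lambda_0|\le1}\Delta(\lambda)$. We may assume $d_*\le1$. For $\varepsilon\in(0,1]$, Lemma 2.4 provides an $(A/\varepsilon)$-regular point within distance $\varepsilon$ of $\lambda_0$. As $E$ is $2A$-Lipschitz, (9) gives
$$E(\lambda_0)\le2A\varepsilon+C(d_*^\theta/\varepsilon)^{\gamma/2}.$$
Take $\varepsilon=d_*^\beta$, or let $\varepsilon\to0$ if $d_*=0$. □

**Corollary 3.7.** *Let Assumption 2.1 hold, and suppose that $\operatorname{dom}f_r=\mathbf K$.*

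(a) *If $\widehat f$ is $\Lambda$-Lipschitz on $\mathbf K$, then in cases* (S) *and* (P),
$$\sup_{\mathbf K}(\widehat f-f_r)\le C\sup_{\mathbf K}(f_{r+k}-f_r)^\beta.$$

(b) *If $\mathbf D$ is convex, then in the Schmüdgen version,*
$$\sup_{\mathbf K}(\widehat f-f_r)\le C\sup_{\mathbf K}(f_{r+1}-f_r)^{1/3}.$$
*Here $\widehat f$ need not be continuous, and $C$ is independent of $\Lambda,\kappa,\gamma$.*

**Proof.** Put $d_*=\sup_{\mathbf K}(f_{r+k}-f_r)$, so that $d_*\le2\|p\|$. Both functions have domain $\mathbf K$, hence $\Delta\le d_*$ on $\mathbb R^n$. Recall also that $f_r(x)\ge\rho_r(\lambda)+\langle\lambda,x\rangle$.

(a) At each $x\in\mathbf K$, the function $\widehat f$ has a subgradient $\lambda_0$ with $|\lambda_0|\le\Lambda$. It attains the supremum in (1), so $\widehat f(x)-f_r(x)\le E(\lambda_0)$. Apply Theorem 3.6(b).

(b) Let $\lambda$ be any $H$-regular point, with $L,\bar x,\eta$ as in Lemma 3.5. The point $x=L(qz)$ lies in $\operatorname{dom}f_{r+1}=\mathbf D$. Applying (6) to $h=q(z_i-\bar x_i)$ gives $|x-\bar x|\le C\eta$. Applying it to $h=p-f(x)q$, which vanishes at $x$, then gives $|L(p)-f(x)|\le C\eta$. Hence
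$$\rho(\lambda)\le f(x)-\langle\lambda,x\rangle\le\rho_{r+1}(\lambda)+C\eta.$$
By Lemma 2.4, for every $\lambda_0\in\mathbb R^n$ and $\varepsilon>0$,
$$E(\lambda_0)\le2A\varepsilon+d_*+C(d_*/\varepsilon)^{1/2}.$$
Optimizing over $\varepsilon$ gives $\sup E\le Cd_*^{1/3}$, and (1) completes the proof. □

**Remark 3.8.** In the examples of [13], $\mathbf D=[-1,1]^2$, $q=1+|z|^2$ and $\deg p\le4$. Describe the square by $1-z_i^2\ge0$, and let $r\ge2$. Then Assumption 2.1 holds and $\gamma=1$. Moreover $q(1\pm z_i)\in T_2$, so $\operatorname{dom}f_r=\mathbf K$, and $\widehat f$ is Lipschitz because $\mathbf K$ is a polytope [12]. Theorem 3.2 and Corollary 3.7 thus apply. They concern exact values on all of $\mathbf K$, whereas floating-point solvers can produce spurious plateaus [9].

### 3.3. A univariate example

The next example shows that differentiability is needed in Theorem 3.2(b). It also shows that Corollary 3.7(a) has no one-step analogue in the Putinar version, with any positive exponent.

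**Example 3.9.** Let $n=1$, $p=t^2$, $q=1$, and $S=\{i/N:\ i=-N,\dots,N\}$. Use the Putinar version with the constraints
$$16-t^2\ge0,\qquad g_c(t):=(t-c)^2-1\ge0\quad(c\in S).$$
Then $\mathbf D=\{2\le|t|\le4\}$, and (5) holds with $R=4$, $\gamma=1$, $\kappa=3$ for every $N\ge1$. On $\mathbf K=\operatorname{dom}f_1=[-4,4]$,
$$\widehat f(x)=\max\{4,x^2\},\qquad f_1(x)=x^2+\max\{0,\ 1-\operatorname{dist}(x,S)^2\}.$$

For $|x|\le1$, let $L$ be the probability measure with masses $\frac45,\frac1{10},\frac1{10}$ at $x,\ x-\sqrt5,\ x+\sqrt5$. It is supported in $[-4,4]$. With $\sigma=x-c$, its localizing matrix for $g_c$ in the basis $1,\,t-x$ is
$$\begin{pmatrix}\sigma^2&2\sigma\\2\sigma&4+\sigma^2\end{pmatrix}\succeq0.$$
Thus $L\in\mathcal M_2$ and $f_2(x)\le1+x^2$. By convexity, $f_2(x)\le2|x|=f_1(x)$ for $1\le|x|\le2$, while $f_2=f_1$ on $\mathbf D$. Therefore
$$\sup_{\mathbf K}(f_2-f_1)\le\frac1{4N^2},\qquad\widehat f(0)-f_1(0)=3.$$
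Moreover $\rho_1(0)=\rho_2(0)=1$, although $\rho(0)=4$.

## 4. Consecutive outer approximations of the convex hull

Take $p=q=1$. Then $f_k$ equals $1$ on $\mathbf K_k$ and $+\infty$ elsewhere, and $1-\rho_k$ is the support function of $\mathbf K_k$.

**Corollary 4.1.**

(a) *Every extreme point of $\mathbf K_r$ that belongs to $\mathbf K_{r+1}$ is a point of $\mathbf D$. In particular, if $\mathbf K_r$ is compact and $\mathbf K_{r+1}=\mathbf K_r$, then $\mathbf K_r=\mathbf K$.*

(b) *Under Assumption 2.1(ii) and* (5),
$$d_H(\mathbf K_r,\mathbf K)\le C\,d_H(\mathbf K_r,\mathbf K_{r+1})^\beta,$$
*with $\beta=\gamma/(2+\gamma)$ in the Schmüdgen version and $\beta=\gamma/(4+2\gamma)$ in the Putinar version.*

**Proof.** Part (a) follows from Theorem 3.1 with $\Phi=z$, since a compact convex set is the convex hull of its extreme points. For (b), we have $d_H(\mathbf K_r,\mathbf K)=\max_{|\lambda|\le1}E(\lambda)$ and $\Delta(\lambda)\le|\lambda|\,d_H(\mathbf K_r,\mathbf K_{r+1})$. Apply Theorem 3.6(b) with $\Lambda=1$, in case (S) or (A). □

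With a linear error bound, the exponent in the Schmüdgen version is $1/3$. It cannot be increased if the constant is to remain independent of $m$.

**Theorem 4.2.** *There is a constant $C_0$ with the following property. For every small $\varepsilon>0$, some set $\mathbf D\subset\mathbb R^2$, defined by finitely many quadratic inequalities with coefficients in $[-9,9]$, satisfies Assumption 2.1(ii) and* (5) *with $R=\kappa=3$ and $\gamma=1$, and in both versions*
$$d_H(\mathbf K_1,\mathbf K)\ge\varepsilon/2,\qquad d_H(\mathbf K_1,\mathbf K_2)\le C_0\varepsilon^3.$$

**Proof.** Write $z=(t,u)$. Choose a finite set $S\subset[-1,1]$ such that every point of $[-1,1]$ is within $\varepsilon$ of $S$. Define $\mathbf D$ by the nonnegativity of
$$b=9-t^2-u^2,\qquad g=\varepsilon(1-t^2)-u,\qquad g_c=(t-c)^2-u\quad(c\in S).$$
The two versions have the same $\mathbf K_1$, and the Schmüdgen version has the smaller $\mathbf K_2$. So it suffices to treat the latter. All constants below are absolute.

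*The error bound.* The set $\mathbf D$ is the part of the disc $|z|\le3$ where
$$u\le\omega(t):=\min\{\varepsilon(1-t^2),\ \operatorname{dist}(t,S)^2\}.$$
On $[-3,3]$, the function $\omega$ is $6\varepsilon$-Lipschitz and $-8\varepsilon\le\omega\le\varepsilon^2$. In particular, $\mathbf K\subset\{u\le\varepsilon^2\}$.

Let $z$ be in the disc, with $v:=u-\omega(t)>0$. Moving a fraction $\vartheta$ of the way towards $(0,-3)$ lowers $u-\omega(t)$ by at least $(3-26\varepsilon)\vartheta\ge2\vartheta$. If $v\le2$, the choice $\vartheta=v/2$ gives $\operatorname{dist}(z,\mathbf D)\le3v$. If $v>2$, this bound holds because the disc has diameter $6$.

*The first relaxation.* Let $L\in\mathcal M_1$ satisfy $L(1)=1$ and $L(z)=(x,y)$, and put $V=L((t-x)^2)\ge0$. Then
$$x^2+y^2\le9,\qquad y\le\varepsilon(1-x^2)-\varepsilon V,\qquad y\le\operatorname{dist}(x,S)^2+V.$$
If $|x|\ge1$ or $y\le0$, it follows that $(x,y)\in\mathbf D$. Otherwise eliminate $V$. With $\phi(x):=\varepsilon(1-x^2)/(1+\varepsilon)$, we obtain
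$$\mathbf K_1\setminus\mathbf D\subset\{(x,y):\ |x|\le1,\ 0\le y\le\phi(x)+\varepsilon^3\}.\tag{10}$$

*The second relaxation.* Fix $|x|\le1$, and put $a=\sqrt{\phi(x)}$ and $\xi=t-x$. Let $\nu_0$ be the uniform probability measure on $\{\xi=\pm a\}$, and $\nu_1$ the one on $\{|\xi|\le1\}$. For a constant $N$ to be chosen, and $\varepsilon$ so small that $N\varepsilon^2\le1$, set
$$\nu=(1-N\varepsilon^2)\nu_0+N\varepsilon^2\nu_1,\qquad L(h)=\int h\big(t,\varepsilon(1-t^2)\big)\,d\nu.$$
Then
$$L(t)=x,\qquad L(u)\ge\varepsilon(1-x^2-a^2)-N\varepsilon^3/3=\phi(x)-N\varepsilon^3/3.\tag{11}$$

We claim that $L\in\mathcal M_2$. The functional $L$ is integration against a positive measure on whose support $g=0$ and $b>0$. So we only need $L(g_c\psi)\ge0$ when $\psi$ is $b$, some $g_{c'}$, or the square of an affine function $h$.

Restrict all polynomials to the parabola $g=0$, and regard them as polynomials in $\xi$. Then $h$ has degree at most two. If it is nonzero, normalize its coefficient vector to have length one. With $\sigma=x-c\in[-2,2]$,
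$$g_c=\sigma^2+2(\sigma+\varepsilon x)\xi+(1+\varepsilon)(\xi^2-a^2).$$
Let $\psi_0+\psi_1\xi$ be the remainder of $\psi$ modulo $\xi^2-a^2$. In all three cases,
$$0\le\psi_0\le C,\qquad|\psi_1|\le C(\sqrt{\psi_0}+\varepsilon).$$
Indeed, for $b$ the coefficients are bounded and $\psi_0\ge4$. For $g_{c'}$, the formula above gives $\psi_0=\sigma'^2$ and $\psi_1=2(\sigma'+\varepsilon x)$, where $\sigma'=x-c'$. If $h$ has remainder $h_0+h_1\xi$, then $\psi=h^2$ has $\psi_0=h_0^2+a^2h_1^2$ and $\psi_1=2h_0h_1$.

Put $X=|\sigma|\sqrt{\psi_0}$. Since $a^2\le\varepsilon$,
$$\int g_c\psi\,d\nu_0=\sigma^2\psi_0+2(\sigma+\varepsilon x)a^2\psi_1\ge X^2-C\varepsilon X-C\varepsilon^2\ge-C_1\varepsilon^2.$$

For $\varepsilon=0$, the polynomial $g_c\psi$ is $(\xi+\sigma)^2$ times $9-(x+\xi)^2$, $(\xi+\sigma')^2$ or $h^2$. It is nonzero, and nonnegative on $[-1,1]$. The parameters $x,\sigma,\sigma'$ and the normalized quadratic $h$ range over a compact set. Hence there is $c_1>0$ such that $\int g_c\psi\,d\nu_1\ge c_1$ for all these parameters and all small $\varepsilon$. Choosing $N=C_1/c_1$ proves the claim.

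*Conclusion.* For every $|x|\le1$, the convex set $\mathbf K_2$ contains $(x,0)\in\mathbf D$ and the point $L(z)$ of (11). By (10), $d_H(\mathbf K_1,\mathbf K_2)\le(1+N/3)\varepsilon^3$. Taking $x=0$ in (11) and using $\mathbf K\subset\{u\le\varepsilon^2\}$ gives, for small $\varepsilon$,
$$d_H(\mathbf K_1,\mathbf K)\ge\frac{\varepsilon}{1+\varepsilon}-\frac{N\varepsilon^3}3-\varepsilon^2\ge\frac\varepsilon2.\qquad\square$$

The number of constraints in Theorem 4.2 grows as $\varepsilon\to0$. We have not determined the best exponent for a fixed description of $\mathbf D$. Nor do we claim optimality for the exponents in Corollary 3.7 or for those of the Putinar version.
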